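\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumerate,cite}

\title{\bf A cube-root law for the rank of zeroth-order iterates on the positive semidefinite cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\qed}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle_F}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
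\maketitle

\begin{abstract}
Zeroth-order random matrix search tunes a positive semidefinite matrix by stepping along a direction from the Gaussian orthogonal ensemble (GOE) and then setting all negative eigenvalues to zero. We determine how many eigenvalues are set to zero. Once the gradient has settled near a matrix $G\succeq0$, the average nullity of the iterates is, up to absolute constants, the cube root of the effective rank $r=(\Tr G)^2/\norm{G}_F^2$. In particular, if the minimiser of a smooth convex cost has an $m$-dimensional kernel on which the gradient is well conditioned, the iterates have $\Theta(m^{1/3})$ zero eigenvalues on average, however small the step size. With $b\le r^2$ directions per step the average nullity is $\Theta((br)^{1/3})$. The exponent is specific to full matrices: for diagonal matrices and a linear cost it is $1/2$. We also prove that the projected $n\times n$ GOE random walk has expected nullity $\Theta(nk^{-1/3})$ after $k\le n^3$ steps, in contrast with the classical $k^{-1/2}$ law for scalar walks.
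\end{abstract}

\section{Introduction}
The weights of a model predictive controller (MPC) are positive semidefinite matrices, and their effect on performance can often be assessed only by experiment. For such problems, Maass, Manzie, Shames and Nakada \cite{maass} proposed the \emph{zeroth-order random matrix search} (ZO-RMS) algorithm, a matrix version of the method in \cite{nesspo}. Each iteration estimates the slope of the cost along a direction from the Gaussian orthogonal ensemble (GOE), takes a step, and replaces the negative eigenvalues of the result by zero. The guarantees in \cite{maass} use only those properties of this last operation that hold for every convex projection. In this paper we ask what the operation does to the matrix: \emph{how many eigenvalues does it set to zero?} This number is the nullity of the next iterate. For a weighting matrix, it counts the directions left unpenalised. It is also the obvious estimate of the nullity of the optimal weight.

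Earlier work on the structure of stochastic iterates falls into two groups. The first concerns the identification of active constraints. Lee and Wright \cite{leewright} and Duchi and Ruan \cite{duchiruan} point out that projected stochastic gradient iterates keep leaving the optimal face, and they prove identification results for dual averaging. These negative results are qualitative, and do not say how many of the active constraints a typical iterate satisfies. The second group concerns low-rank iterates. Arora, Cotter and Srebro \cite{arora} study the rank of projected stochastic iterates empirically and note that it is hard to quantify in theory. The closest result we know is due to Garber \cite{garber}. He shows that, on the spectrahedron, an eigen-gap, a warm start and a sufficiently large mini-batch keep the rank of the iterates at most that of the minimiser. This sufficient condition leaves open what happens for smaller batches, including the single direction used by ZO-RMS.

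For a linear cost, ZO-RMS is a matrix analogue of Lindley's queueing recursion \cite{lindley}. The scalar theory rests on a running-maximum formula, which is not available for the semidefinite order. Matrix analogues of the multiplicative Kesten recursion have been analysed \cite{gautie,arista}, but they involve no projection. To our knowledge, the order of the nullity has not been determined for ZO-RMS, nor for the projected GOE random walk.

Our contributions are as follows.
\begin{enumerate}
\item We prove that the average nullity of the iterates is $\Theta((br)^{1/3})$, where $r$ is the effective rank of the limiting gradient and $b\le r^2$ is the number of directions per step. The bounds hold over a finite horizon with absolute constants. They need no eigen-gap or strict complementarity.
\item We show that the eigenvalues just above zero grow at least quadratically with their index. Hence rounding at a tolerance of the order of the step does not recover the missing part of the kernel.
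\item For smooth convex costs whose minimiser has nullity $m$, we deduce that an average nullity of order $m$ requires a batch of order $m^2$. Such a batch suffices when the gradient is well conditioned on the kernel.
\item We obtain the order of the expected nullity of the projected GOE random walk at each time $k\le n^3$.
\end{enumerate}

\emph{Organisation:} Section \ref{sec:setup} fixes the algorithm and the assumptions. The nullity bounds are stated in Section \ref{sec:bounds}. Section \ref{sec:structured} treats block-diagonal and diagonal weights, and Section \ref{sec:conclusion} concludes. The theorems are proved in the appendices.

\emph{Notation:} $\Sym^n$ is the space of real symmetric $n\times n$ matrices and $\Sym^n_+$ is the positive semidefinite cone. The eigenvalues of $M\in\Sym^n$ are listed in \emph{increasing} order, $\lambda_1(M)\le\dots\le\lambda_n(M)$. We write $M=M_+-M_-$ for the decomposition into positive and negative parts, so that $M_+$ is the Euclidean projection of $M$ onto $\Sym^n_+$. The nullity is $\nu(M)\triangleq\dim\ker M$. The Frobenius and trace norms are $\norm{\cdot}_F$ and $\norm{\cdot}_*$, and $\mathbf 1\{\cdot\}$ is an indicator. The letters $c$ and $C$ denote positive absolute constants.

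\section{Optimisation framework}\label{sec:setup}
We consider the problem
\begin{align}\label{eq:problem}
\min_{X\in\Sym^n_+}f(X),
\end{align}
where $f:\Sym^n\to\R$ is $L_0$-Lipschitz in the Frobenius norm. The cost is defined on all of $\Sym^n$ because the queries may leave the cone.

\begin{defn}
A GOE matrix is a random $U\in\Sym^n$ whose entries on and above the diagonal are independent centred Gaussians, of variance $1$ on the diagonal and $1/2$ off it. Equivalently, $U$ is a standard Gaussian vector of $(\Sym^n,\inner{\cdot,\cdot})$. Its law is invariant under orthogonal conjugation.
\end{defn}

Fix $X_0\in\Sym^n_+$, a precision $\mu>0$, a batch size $b\in\N$, and step sizes $h_0\ge h_1\ge\dots\ge h_N>0$. The iterates are
\begin{align}\label{eq:iter}
X_{k+1}=(X_k-h_k\cO_k)_+,\qquad
\cO_k\triangleq\frac1b\sum_{l=1}^b\frac{f(X_k+\mu U_{k,l})-f(X_k)}{\mu}\,U_{k,l},
\end{align}
where the $U_{k,l}$ are independent GOE matrices. The case $b=1$ is the ZO-RMS algorithm on $\Sym^n_+$. As in \cite{maass}, we weight iterations by their step size. For random variables $z_0,\dots,z_N$, let
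\begin{align*}
\Av\{z_k\}\triangleq\frac1{S_N}\sum_{k=0}^Nh_k\,\E z_k,\qquad S_N\triangleq\sum_{k=0}^Nh_k .
\end{align*}
The \emph{fraction of iterations} with a given property is the value of $\Av$ on the indicator of that property.

We study runs along which the gradient is, on average, close to a fixed non-zero matrix $G\succeq0$. The oracle of the linear cost $\inner{G,X}$ is $\cL_k\triangleq\frac1b\sum_{l=1}^b\inner{G,U_{k,l}}U_{k,l}$, and we measure closeness by
\begin{align}\label{eq:Delta}
\Delta\triangleq\frac1{\Tr G}\left(\Av\{\norm{\cO_k-\cL_k}_*\}+\frac{|\E\Tr X_{N+1}-\Tr X_0|}{S_N}\right)+\frac{n^3h_0}{S_N}.
\end{align}

\begin{assum}\label{assu}
The matrix $G\in\Sym^n_+$ is non-zero and $\Delta\le1/20$.
\end{assum}

Assumption \ref{assu} does not require convexity. Section \ref{sec:convex} verifies it for smooth convex costs and long runs, with $G$ the gradient at a minimiser. Throughout, we put
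\begin{align*}
r\triangleq\frac{(\Tr G)^2}{\norm{G}_F^2},\qquad
\sigma\triangleq\frac{\norm{G}_F}{\sqrt b},\qquad
\rho\triangleq\frac{\Tr G}{\sigma}=\sqrt{br}.
\end{align*}
The \emph{effective rank} $r$ satisfies $1\le r\le\rank G$, and thus $\rho\ge1$. The number $\sigma$ is the noise level of the oracle.

\section{Nullity bounds}\label{sec:bounds}
We begin with the moment estimate from which the exponent originates.

\begin{lemma}\label{lem:moments}
Let $V$ be a $j\times j$ GOE matrix, and let $B$ be a $j\times j$ matrix with independent $\mathcal N(0,\frac12)$ entries. Then $\E\Tr V_+=\E\Tr V_-\ge j^{3/2}/4$ and $\E\norm{B}_*\ge j^{3/2}/\sqrt6$.
\end{lemma}
\emph{Proof:} For a random matrix with singular values $s_i$, H\"older's inequality gives $(\E\sum s_i)^2\ge(\E\sum s_i^2)^3/\E\sum s_i^4$. For $V$, the second and fourth moments are $j(j+1)/2$ and $(2j^3+5j^2+5j)/4$, so $(\E\norm V_*)^2\ge j^3/4$. By symmetry, $V_+$ and $V_-$ contribute equally to $\E\norm V_*$. For $B$, the moments are $j^2/2$ and $j^2(2j+1)/4$, so $(\E\norm B_*)^2\ge j^3/6$.\qed

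\subsection{General case}
Our main result is the following.

\begin{theo}\label{theo:main}
There is an absolute constant $c>0$ such that, under Assumption \ref{assu}, the iterates \eqref{eq:iter} satisfy
\begin{align}\label{eq:main}
c\,\min\{(br)^{1/3},\,r\}\ \le\ \Av\{\nu(X_{k+1})\}\ \le\ \big(\Av\{\nu(X_{k+1})^{3/2}\}\big)^{2/3}\ \le\ 4(br)^{1/3}.
\end{align}
In particular, the average nullity of the ZO-RMS iterates ($b=1$) lies between $c\,r^{1/3}$ and $4r^{1/3}$.
\end{theo}
\emph{Proof:} See Appendix \ref{app:main}.\qed

The exponent can be understood from a balance of traces. In units of $\sigma h_k$, the gradient removes trace at rate $\rho$, and the projection must put it back. On a kernel of dimension $\nu$ the noise acts as a $\nu\times\nu$ GOE matrix, whose negative part has trace of order $\nu^{3/2}$. This gives the upper bound. The lower bound is harder, because the trace could in principle be restored by a few very negative eigenvalues, or in rare bursts. We exclude both by comparing the spectrum with the squared zeros of a Bessel function.

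The bounds in \eqref{eq:main} match for $b\le r^2$, and they then describe a positive fraction of the run.

\begin{coro}\label{coro:fraction}
Let Assumption \ref{assu} hold. For every $t>0$, the fraction of iterations with $\nu(X_{k+1})\ge t(br)^{1/3}$ is at most $8t^{-3/2}$. If $b\le r^2$, the fraction with $\nu(X_{k+1})\ge\frac c2(br)^{1/3}$ is at least $(c/8)^3$.
\end{coro}
\emph{Proof:} The first claim is Markov's inequality. If $\varphi$ is the fraction in the second claim, then \eqref{eq:main} and H\"older's inequality give $c\le c/2+4\varphi^{1/3}$.\qed

The next result concerns the small non-zero eigenvalues. It is also a step in the proof of Theorem \ref{theo:main}.

\begin{theo}\label{theo:profile}
Let Assumption \ref{assu} hold and let $q\ge1$. Outside a fraction of iterations of at most $70\rho/q$,
\begin{align}\label{eq:profile}
\lambda_i(X_k)\ge\frac{\sigma h_k\,i^2}{27q}\qquad\text{for all $i$ with }3q^{2/3}\le i\le n .
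\end{align}
\end{theo}
\emph{Proof:} See Appendix \ref{app:profile}.\qed

For example, take $q=700\rho$ and suppose that all eigenvalues below $t\sigma h_k$ are rounded to zero. In at least nine tenths of the iterations, the rounded matrix still has nullity $O(\rho^{2/3}+\sqrt{t\rho})$.

\subsection{Convex case}\label{sec:convex}
Let $f$ be convex with an $L_1$-Lipschitz gradient. Suppose that \eqref{eq:problem} has a minimiser $X^*$ with $G\triangleq\nabla f(X^*)\ne0$, and put $m\triangleq\nu(X^*)$. The optimality conditions are $G\succeq0$ and $GX^*=0$, so $r\le m$. Define
\begin{align*}
\varepsilon\triangleq\frac1{2S_N}\Big(\norm{X_0-X^*}_F^2+3n^4L_0^2\sum_{k=0}^Nh_k^2\Big)+\mu nL_0 .
\end{align*}

\begin{coro}\label{coro:convex}
In this setting,
\begin{align}\label{eq:Deltabound}
\Delta\le\frac{\sqrt{2n^3L_1\varepsilon}+2\mu n^{7/2}L_1+\sqrt{8n\varepsilon/S_N}}{\Tr G}+\frac{n^3h_0}{S_N}.
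\end{align}
Let $h_k=h/\sqrt{N+1}$ or $h_k=h/\sqrt{k+1}$, for any fixed $h>0$. Then, for all sufficiently large $N$ and sufficiently small $\mu$, we have $\Av\{\nu(X_{k+1})\}\le4(bm)^{1/3}$. If, in addition, $G$ has rank $m$ and its non-zero eigenvalues are within a factor $\kappa$ of each other, then
\begin{align*}
\Av\{\nu(X_{k+1})\}\ge c\,\min\{(bm/\kappa)^{1/3},\,m/\kappa\}.
\end{align*}
\end{coro}
\emph{Proof:} The proof of \cite[Theorem 1]{maass} establishes
\begin{align*}
\E\norm{X_{k+1}-X^*}_F^2\le\E\norm{X_k-X^*}_F^2-2h_k\big(\E f(X_k)-f(X^*)-\mu nL_0\big)+3n^4L_0^2h_k^2,
\end{align*}
where we have inserted $\E\norm U_F^2\le n^2$ and $\E\norm U_F^4\le3n^4$. This holds for every $b$, since averaging preserves the mean of the oracle and does not increase its second moment. Summing over $k$ gives $\Av\{f(X_k)-f(X^*)\}\le\varepsilon$ and $\E\norm{X_{N+1}-X^*}_F^2\le2S_N\varepsilon$. Since also $\norm{X_0-X^*}_F^2\le2S_N\varepsilon$, we get $|\E\Tr X_{N+1}-\Tr X_0|\le\sqrt{8nS_N\varepsilon}$.

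For $X\succeq0$, convexity, smoothness and optimality give
\begin{align*}
\norm{\nabla f(X)-G}_F^2\le2L_1\big(f(X)-f(X^*)-\inner{G,X-X^*}\big)\le2L_1\big(f(X)-f(X^*)\big).
\end{align*}
Hence $\Av\{\norm{\nabla f(X_k)-G}_F\}\le\sqrt{2L_1\varepsilon}$. The difference quotient along $U$ differs from $\inner{\nabla f(X_k),U}$ by at most $\mu L_1\norm U_F^2/2$, and $\norm U_*\le\sqrt n\norm U_F$. Therefore
\begin{align*}
\E\norm{\cO_k-\cL_k}_*\le n^{3/2}\,\E\norm{\nabla f(X_k)-G}_F+2\mu n^{7/2}L_1,
\end{align*}
which proves \eqref{eq:Deltabound}. For both step rules, the right-hand side of \eqref{eq:Deltabound} tends to zero as $N\to\infty$ and $\mu\to0$. The remaining claims follow from Theorem \ref{theo:main}, using $r\le m$ and, for the last one, $r\ge\Tr G/\lambda_n(G)\ge m/\kappa$.\qed

These two step rules are the ones used in the analysis and in the experiments of \cite{maass}, respectively. Under either of them, the average cost approaches the optimal value, but an average nullity of $m/2$ is impossible unless $b\ge m^2/512$. Up to a constant, this is the number of free entries of an $m\times m$ symmetric matrix.

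\subsection{Driftless case}
The same method applies when the step consists of noise alone. Here we obtain bounds at each iteration, without averaging.

\begin{theo}\label{theo:walk}
Let $X_0=0$ and $X_{k+1}=(X_k+V_k)_+$, where the $V_k$ are independent $n\times n$ GOE matrices. There is an absolute constant $c>0$ such that
\begin{align*}
c\,n\,k^{-1/3}\le\E\,\nu(X_k)\le3\,n\,k^{-1/3},\qquad1\le k\le n^3 .
\end{align*}
\end{theo}
\emph{Proof:} See Appendix \ref{app:walk}.\qed

If the off-diagonal entries of the $V_k$ are deleted, the recursion splits into $n$ scalar ones. The results of Lindley \cite{lindley} and Sparre Andersen \cite{sparre} then give the expected nullity $n\binom{2k}{k}4^{-k}\sim n/\sqrt{\pi k}$.

\section{Application to structured weighting matrices}\label{sec:structured}
The MPC problem in \cite{maass} tunes three weights at once, and much of the earlier tuning literature uses diagonal weights. We comment on both cases.

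\begin{remark}[Block-diagonal weights]\upshape
Let $X$ and $G$ be block diagonal, and let the directions have independent GOE blocks. Fix a non-zero block $G'$ of $G$, with effective rank $r'$, and put $b'\triangleq b\norm{G'}_F^2/\norm G_F^2$. Carry out the construction of Lemma \ref{lem:decomp} in the space of block-diagonal matrices and restrict it to this block. Its conclusions then hold with $(b,r)$ replaced by $(b',r')$, and with $\Delta$ computed from the corresponding blocks of the matrices in \eqref{eq:Delta}. The proof of Theorem \ref{theo:main} uses the oracle only through that lemma and the inequality $\rho\ge1$. Hence, if $\Delta\le1/20$ and $b'r'\ge1$, the nullity of the block satisfies \eqref{eq:main} with $(b',r')$. A constraint $R\succeq dI$ is handled by translation, and $\nu$ then counts the eigenvalues equal to $d$.
\end{remark}

\begin{remark}[Diagonal weights]\upshape
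For diagonal matrices the law is a square root. Take $b=1$, a constant step $h$, and the cost $g^\top x$, where $g_i>0$ and $\norm g_2=1$. The iteration is $x_{k+1}=(x_k-h(g^\top u_k)u_k)_+$, with $u_k$ standard Gaussian. Coordinate $i$ is a Lindley recursion with increments
\begin{align*}
-h\Big(\tfrac{1+g_i}2\chi-\tfrac{1-g_i}2\chi'\Big),
\end{align*}
where $\chi,\chi'$ are independent chi-square variables with one degree of freedom. In its stationary state, the projection adds $hg_i$ per step in expectation. The mean excess of $\chi$ over a non-negative level lies in $[1,2]$, as it increases from $1$ to $2$ by log-convexity of the density. Given that the projection acts, it therefore adds between $h/2$ and $2h$ in expectation. Thus $g_i/2\le\mathbb P\{x_i=0\}\le2g_i$. Since $\sum_ig_i=\sqrt r$, the expected number of zero weights lies between $\sqrt r/2$ and $2\sqrt r$.
\end{remark}

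\section{Conclusion}\label{sec:conclusion}
We have shown that the number of eigenvalues which ZO-RMS sets to zero is of the order of the cube root of the effective rank of the limiting gradient. Smaller steps do not change this order, and larger batches change it only through a cube root. The rank of an iterate is therefore a poor estimate of the rank of the optimal weight when the optimal kernel is large.

The results identify orders of growth. The constant in our lower bound is very small, and the upper bound gives no numerical information for blocks as small as the $4\times4$ weights tuned in \cite{maass}. We have not proved that $\nu/r^{1/3}$ has a limit law as $r\to\infty$, and we leave this question open.

\appendix

\section{Technical results}\label{app:tech}
We use the following standard facts \cite{bhatia}. For $M,M'\in\Sym^n$,
\begin{align}\label{eq:lidskii}
\sum_i|\lambda_i(M)-\lambda_i(M')|\le\norm{M-M'}_*,\qquad
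\sum_i|\lambda_i(M)-\lambda_i(M')|^2\le\norm{M-M'}_F^2 .
\end{align}
If $M\preceq M'$, then $\lambda_i(M)\le\lambda_i(M')$ for all $i$. The sum $\Sigma_j(M)\triangleq\sum_{i\le j}\lambda_i(M)$ is the minimum of $\Tr(H^\top MH)$ over $H\in\R^{n\times j}$ with $H^\top H=I$. In particular, it is concave.

\subsection{The rescaled iteration}
Define
\begin{align*}
Z_k\triangleq\frac{X_k}{\sigma h_k},\quad
Z_k'\triangleq\frac{X_{k+1}}{\sigma h_k},\quad
D_k\triangleq\frac{\cO_k-\cL_k}{\sigma},\quad
T_k\triangleq\frac{\Tr\big((X_k-h_k\cO_k)_-\big)}{\sigma h_k}.
\end{align*}

\begin{lemma}\label{lem:decomp}
After enlarging the probability space, we can write
\begin{align*}
\frac{X_k-h_k\cO_k}{\sigma h_k}=Y_k-A_k-D_k,\qquad Y_k\triangleq Z_k+\zeta_kV_k,
\end{align*}
so that $Z_k'=(Y_k-A_k-D_k)_+$, with the following properties.
\begin{enumerate}[(I)]
\item The triple $(\zeta_k,V_k,A_k)$ is independent of $Z_k$, and $V_k$ is a GOE matrix independent of the scalar $\zeta_k\ge0$. Moreover, $\E\zeta_k\ge0.79$, $\E\zeta_k^2=1$ and $\E\zeta_k^4\le3$.
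\item $\E\Tr A_k=\rho$, \ $\E\Tr\big((A_k)_-\big)\le0.4\rho$, \ $\E\norm{A_k}_*\le2\rho$, \ and \ $\E\norm{A_k}_F^2\le4b$.
\item $\Av\{\norm{D_k}_*\}\le\Delta\rho$ \ and \ $|\Av\{T_k\}-\rho|\le\Delta\rho$.
\end{enumerate}
\end{lemma}
\emph{Proof:} We drop the index $k$. Let $\hat G\triangleq G/\norm G_F$, $\xi_l\triangleq\langle\hat G,U_l\rangle_F$ and $\zeta\triangleq\norm\xi_2/\sqrt b$. The matrix $U^\perp\triangleq\sum_l\xi_l(U_l-\xi_l\hat G)/\norm\xi_2$ is a standard Gaussian vector of $\hat G^\perp$, independent of $\xi$, and
\begin{align*}
\cL/\sigma=\sqrt b\,\zeta^2\hat G+\zeta U^\perp .
\end{align*}
Take an independent $\eta\sim\mathcal N(0,1)$, and put $V\triangleq\eta\hat G-U^\perp$ and $A\triangleq(\sqrt b\,\zeta^2+\zeta\eta)\hat G$. Then $V$ is a GOE matrix independent of $\zeta$, and $-\cL/\sigma=\zeta V-A$. Note that $A$ and $V$ are dependent.

Since $\zeta\ge\norm\xi_1/b$, we have $\E\zeta\ge\sqrt{2/\pi}$. Also $\E\zeta^2=1$ and $\E\zeta^4=1+2/b$, which proves (I). Part (II) follows from $\Tr\hat G=\sqrt r$, $\E(\zeta\eta)_-\le1/\sqrt{2\pi}$, $\norm A_*=\Tr A+2\Tr A_-$ and $\E\norm A_F^2=b+3$. For (III), take expectations in
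\begin{align*}
\Tr X_{k+1}-\Tr X_k=\sigma h_k\big(\zeta_k\Tr V_k-\Tr A_k-\Tr D_k+T_k\big),
\end{align*}
sum over $k$, and use \eqref{eq:Delta} with $1/\sigma=\rho/\Tr G$.\qed

The next lemma accounts for the change of scale between iterations. Call $\Phi:\Sym^n\to[0,\infty)$ \emph{admissible} if it is built by finite maxima, sums and mixtures from functions $(\beta-\ell(M))_+$, where $\beta\in\R$, and $\ell$ is continuous, positively homogeneous of degree one, and non-negative on $\Sym^n_+$.

\begin{lemma}\label{lem:telescope}
If $\Phi$ is admissible and $\Phi(0)\le n^3$, then $|\Av\{\Phi(Z_k')-\Phi(Z_k)\}|\le\Delta$.
\end{lemma}
\emph{Proof:} For $X\succeq0$, the map $s\mapsto s\Phi(X/s)$ is non-decreasing, $\Phi(0)$-Lipschitz, and tends to zero as $s\downarrow0$. Indeed, this is true of $(s\beta-\ell(X))_+$, and it is preserved by the allowed operations. Put $\Phi_k(X)\triangleq h_k\Phi(X/(\sigma h_k))$. On $\Sym^n_+$ we then have $0\le\Phi_k\le h_k\Phi(0)$ and $0\le\Phi_{k-1}-\Phi_k\le(h_{k-1}-h_k)\Phi(0)$. Consequently,
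\begin{align*}
\sum_{k=0}^Nh_k\big(\Phi(Z_k')-\Phi(Z_k)\big)=\Phi_N(X_{N+1})-\Phi_0(X_0)+\sum_{k=1}^N(\Phi_{k-1}-\Phi_k)(X_k)
\end{align*}
has absolute value at most $h_0\Phi(0)\le\Delta S_N$.\qed

\subsection{A comparison function for the spectrum}
We now build a function that measures how far the spectrum lies below a reference profile. The use of positive parts of differences is borrowed from Kruzhkov's $L^1$ theory \cite{kruzhkov}. The monotonicity behind \eqref{eq:pairs} below is the one that underlies the comparison principle for Dyson Brownian motion, see \cite[Section 4.3]{agz} and \cite{bertucci}.

Fix $\alpha\in\N$, and let $z_1<z_2<\cdots$ be the positive zeros of the Bessel function $J_{\alpha+1/2}$. We need three classical facts \cite[Chapter XV]{watson}. First, $z_1>\alpha$. Second, $\pi i\le z_i\le\pi(i+\alpha)$, because the zeros of $J_{1/2}$ are $\pi i$ and the zeros of consecutive orders interlace. Third, the product $y(x)=\prod_i(1-x/z_i^2)$ solves $4xy''+(4\alpha+6)y'+y=0$. Evaluating $y''/y'$ at $x=z_i^2$ yields Calogero's identity \cite{calogero},
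\begin{align*}
\sum_{j\ne i}\frac1{z_j^2-z_i^2}=\frac{2\alpha+3}{4z_i^2}.
\end{align*}
For $p>0$, define the profile $\gamma_i\triangleq z_i^2/p$, $1\le i\le n$. The terms with $j>n$ in the identity are positive, so
\begin{align}\label{eq:gamma}
\sum_{j\le n,\ j\ne i}\frac1{\gamma_j-\gamma_i}\le\frac{2\alpha+3}{4\gamma_i},\qquad
\frac{\alpha^2}p\le\gamma_i\le\frac{20(i^2+\alpha^2)}p .
\end{align}
Moreover, for every $u>0$,
\begin{align}\label{eq:tail}
\sum_{i:\,\gamma_i\ge u}\frac1{\gamma_i}\le\int_0^\infty\min\Big\{\frac1u,\frac p{\pi^2x^2}\Big\}\,\mathrm dx\le\sqrt{\frac pu}.
\end{align}

Let $\omega$ be the symmetric triangular probability density on $[1,2]$. It is continuous on $\R$ and bounded by $2$. For $a>0$, define
\begin{align*}
W_{p,a}(M)\triangleq\sum_{i=1}^nw_i\big(\lambda_i(M)+a\big),\qquad
w_i(x)\triangleq\int_1^2(\theta\gamma_i-x)_+\,\omega(\theta)\,\mathrm d\theta .
\end{align*}
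Each $w_i$ is twice continuously differentiable, non-increasing and $1$-Lipschitz, and
\begin{align}\label{eq:w}
(\gamma_i-x)_+\le w_i(x)\le(2\gamma_i-x)_+ .
\end{align}
The function $W_{p,a}$ is admissible, and by \eqref{eq:lidskii} it is $1$-Lipschitz in the trace norm. Let $n_a(M)$ be the number of eigenvalues of $M$ that are smaller than $-a$.

\begin{lemma}\label{lem:W}
Let $Z\in\Sym^n_+$ and $s\ge0$ be deterministic, and let $Y=Z+sV$ with $V$ a GOE matrix.
\begin{enumerate}[(I)]
\item $\E W_{p,a}(Y)-W_{p,a}(Z)\le2ps^2$.
\item $\E W_{p,3a}(Y)-W_{p,3a}(Z)\le s^2\big(2\alpha\sqrt{p/a}+(2p/\alpha)\,\E n_a(Y)\big)$.
\item $W_{p,3a}(M_+)\le W_{p,3a}(M)-\Tr M_-+3a\,\nu(M_+)$ for every $M\in\Sym^n$.
\item If $40\alpha^2\le3ap$, then $W_{p,3a}(Z)\le W_{p,3a}(0)\le40n^3/p$.
\end{enumerate}
\end{lemma}
\emph{Proof:} Consider a standard Brownian motion in $\Sym^n$ started at $Z$. At time $t$ it has the law of $Z+\sqrt t\,V$. By Dyson's theorem \cite[Theorem 4.3.2]{agz}, its eigenvalues are almost surely distinct for all $t>0$. In our normalisation, they satisfy
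\begin{align*}
\mathrm d\lambda_i=\mathrm d\beta_i+\frac12\sum_{j\ne i}\frac{\mathrm dt}{\lambda_i-\lambda_j},
\end{align*}
where the $\beta_i$ are independent standard Brownian motions. Put $x_i\triangleq\lambda_i+a$ and $I_\theta\triangleq\{i:x_i<\theta\gamma_i\}$. By It\^o's formula, the drift of $W_{p,a}$ equals
\begin{align}\label{eq:drift}
\frac12\sum_i\frac{\omega(x_i/\gamma_i)}{\gamma_i}+\frac12\int_1^2\sum_{i\in I_\theta}\sum_{j\ne i}\frac1{x_j-x_i}\ \omega(\theta)\,\mathrm d\theta .
\end{align}
If $i\in I_\theta$ and $j\notin I_\theta$, then $x_j-x_i>\theta(\gamma_j-\gamma_i)$. Both sides have the sign of $j-i$, so their reciprocals are in the opposite order. The terms with both $i$ and $j$ in $I_\theta$ cancel in pairs, for $x$ as well as for $\gamma$. Using \eqref{eq:gamma} and $\theta\ge1$, we obtain
\begin{align}\label{eq:pairs}
\sum_{i\in I_\theta}\sum_{j\ne i}\frac1{x_j-x_i}\le\frac1\theta\sum_{i\in I_\theta}\sum_{j\ne i}\frac1{\gamma_j-\gamma_i}\le\sum_{i\in I_2}\frac{2\alpha+3}{4\gamma_i}.
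\end{align}
Since $1+(2\alpha+3)/8\le2\alpha$, the drift \eqref{eq:drift} is at most $2\alpha\sum_{i\in I_2}1/\gamma_i$. The martingale part has bounded integrands. Integrating over $[t_0,s^2]$, taking expectations and letting $t_0\downarrow0$ gives
\begin{align}\label{eq:ito}
\E W_{p,a}(Y)-W_{p,a}(Z)\le\int_0^{s^2}\sum_i\frac{2\alpha}{\gamma_i}\,\mathbb P\big\{\lambda_i(Z+\sqrt t\,V)<2\gamma_i-a\big\}\,\mathrm dt .
\end{align}
\begin{enumerate}[(I)]
\item Bound the probabilities by one, and apply \eqref{eq:tail} with $u=\alpha^2/p$.
\item Use \eqref{eq:ito} with $3a$ in place of $a$. By \eqref{eq:tail}, the indices with $\gamma_i\ge a$ contribute at most $2\alpha\sqrt{p/a}$ to the integrand. For any other index, the event in \eqref{eq:ito} implies $\lambda_i(Z+\sqrt t\,V)<-a$. Since $Z\succeq0$ and $\sqrt t\le s$, we have $Y\preceq(s/\sqrt t)(Z+\sqrt t\,V)$, and so the event also implies $\lambda_i(Y)<-a$. As $2\alpha/\gamma_i\le2p/\alpha$, these indices contribute at most $(2p/\alpha)\E n_a(Y)$.
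\item The function $w_i$ is non-increasing and has slope $-1$ on $(-\infty,0]$. Hence $w_i(\lambda+3a)-w_i(3a)\ge|\lambda|-3a$ for $\lambda<0$. Now sum over the negative eigenvalues of $M$.
\item The first inequality holds by monotonicity. By \eqref{eq:w} and \eqref{eq:gamma}, $w_i(3a)\le40i^2/p$, which gives the second.\qed
\end{enumerate}

\section{Proof of Theorem \ref{theo:profile}}\label{app:profile}
Define
\begin{align*}
F(M)\triangleq\max_{q^{2/3}\le j\le n/2}\Big(\frac{j^3}q-\Sigma_j(M)-\Sigma_{2j}(M)\Big)_+,
\end{align*}
where $j$ is an integer and an empty maximum is zero. This function is convex, admissible and $2$-Lipschitz in the trace norm, and $F(0)\le n^3$.

We first check that $F(Z_k)=0$ implies \eqref{eq:profile}. Given $3q^{2/3}\le i\le n$, the integer $j=\lfloor i/2\rfloor$ satisfies $j\ge i/3$, so it lies in the range of the maximum. Then $j^3/q\le\Sigma_j(Z_k)+\Sigma_{2j}(Z_k)\le3j\lambda_i(Z_k)$, and thus $\lambda_i(Z_k)\ge i^2/(27q)$.

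Next we claim that, for deterministic $Z\succeq0$ and for $\zeta,V$ as in Lemma \ref{lem:decomp},
\begin{align}\label{eq:gain}
\E F(Z+\zeta V)-F(Z)\ge\frac q{11}\,\mathbf 1\{F(Z)>0\}.
\end{align}
This is clear if $F(Z)=0$. Otherwise, let $j$ attain the maximum, so that $\Sigma_{2j}(Z)\le j^3/q$. Work in an ordered eigenbasis of $Z$, in which $V$ is still a GOE matrix. Let $B$ be the block of $V$ with rows $j+1,\dots,2j$ and columns $1,\dots,j$. Write $B=\Omega(B^\top B)^{1/2}$ with $\Omega$ orthogonal, and set
\begin{align*}
H\triangleq\begin{bmatrix}\cos\vartheta\,I\\-\sin\vartheta\,\Omega\\0\end{bmatrix}\in\R^{n\times j},\qquad
\sin\vartheta\triangleq\frac q{4j^{3/2}}\le\frac14,\qquad\cos\vartheta>0 .
\end{align*}
Then $H^\top H=I$. If $M_{11}$ and $M_{22}$ are the first two $j\times j$ diagonal blocks of $M=Z+\zeta V$, we have
\begin{align*}
\Sigma_j(M)\le\Tr(H^\top MH)=\cos^2\vartheta\,\Tr M_{11}+\sin^2\vartheta\,\Tr M_{22}-\zeta\sin(2\vartheta)\norm B_* .
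\end{align*}
Taking expectations and using Lemma \ref{lem:moments},
\begin{align*}
\E\Sigma_j(M)-\Sigma_j(Z)\le\frac{j^3}q\sin^2\vartheta-0.79\sin(2\vartheta)\frac{j^{3/2}}{\sqrt6}
\le\Big(\frac1{16}-\frac{0.79\sqrt{15}}{8\sqrt6}\Big)q\le-\frac q{11}.
\end{align*}
By concavity, $\E\Sigma_{2j}(M)\le\Sigma_{2j}(Z)$. Since $F(M)\ge j^3/q-\Sigma_j(M)-\Sigma_{2j}(M)$, the claim \eqref{eq:gain} follows.

Finally, $F(Y_k)\le F(Z_k')+2(\norm{A_k}_*+\norm{D_k}_*+T_k)$. Combining this with \eqref{eq:gain} and Lemmas \ref{lem:decomp} and \ref{lem:telescope} gives
\begin{align*}
\frac q{11}\Av\big\{\mathbf 1\{F(Z_k)>0\}\big\}\le\Av\{F(Y_k)-F(Z_k)\}\le\Delta+2(3+2\Delta)\rho\le6.25\rho .
\end{align*}
The fraction of iterations with $F(Z_k)>0$ is therefore at most $70\rho/q$.\qed

\section{Proof of Theorem \ref{theo:main}}\label{app:main}
The middle inequality in \eqref{eq:main} is Jensen's inequality.

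\subsection{Upper bound}
Conditionally on $X_k$, the compression $\tilde V_k$ of $V_k$ to $\ker X_k$ is a GOE matrix of size $\nu(X_k)$, independent of $\zeta_k$. Let $P$ be the orthogonal projector onto its negative eigenspace, so that $PZ_k=0$. Then
\begin{align}\label{eq:compress}
T_k\ge-\inner{P,Y_k-A_k-D_k}\ge\zeta_k\Tr\big((\tilde V_k)_-\big)-\Tr\big((A_k)_-\big)-\norm{D_k}_* .
\end{align}
By Lemmas \ref{lem:moments} and \ref{lem:decomp},
\begin{align*}
\frac{0.79}4\Av\{\nu(X_k)^{3/2}\}\le(1.4+2\Delta)\rho\le1.5\rho,
\end{align*}
so $\Av\{\nu(X_k)^{3/2}\}\le7.6\rho$. The steps are non-increasing, so summation by parts shows that replacing $X_k$ by $X_{k+1}$ adds at most $n^{3/2}h_0/S_N\le\Delta$. Hence $\Av\{\nu(X_{k+1})^{3/2}\}\le8\rho$, which is the last inequality in \eqref{eq:main}.

\subsection{Lower bound}
Write $\bar\nu\triangleq\Av\{\nu(X_{k+1})\}$, and choose
\begin{align*}
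q=1400\rho,\quad p=2160q,\quad K=\frac{60p}\rho,\quad\alpha=\lceil\rho^{2/3}\rceil,\quad a=C\max\Big\{\rho^{1/3},\frac b\rho\Big\}.
\end{align*}
The numbers $q/\rho$, $p/\rho$ and $K$ are absolute constants, and $\rho^{2/3}\le\alpha\le2\rho^{2/3}$. We can thus fix an absolute constant $C$ so large that
\begin{align}\label{eq:conditions}
a\ge\frac{\alpha^2+9q^{4/3}}{27q},\qquad
2\alpha\sqrt{\frac pa}\le\frac\rho{20},\qquad
\frac{2pK}\alpha\le\frac a{60},\qquad
2\sqrt{\frac{pb}a}+\frac ba\le\frac\rho{20}.
\end{align}
Let $W\triangleq W_{p,3a}$, with profile $\gamma_i=z_i^2/p$. We follow $W$ through the three stages $Z_k\to Y_k\to Y_k-A_k\to Z_k'$ of an iteration.

\medskip\noindent\emph{Step 1: the noise.} Condition on $Z_k$ and $\zeta_k$. Apply Lemma \ref{lem:W}(II) if $\zeta_k^2\le K$, and Lemma \ref{lem:W}(I) otherwise. Since $\E[\zeta_k^2\mathbf 1\{\zeta_k^2>K\}]\le3/K$, we get
\begin{align*}
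\E[W(Y_k)-W(Z_k)]\le2\alpha\sqrt{\frac pa}+\frac{2pK}\alpha\E n_a(Y_k)+\frac{6p}K\le\frac{3\rho}{20}+\frac a{60}\E n_a(Y_k).
\end{align*}
When $A_k+D_k$ is subtracted, each eigenvalue of $Y_k$ below $-a$ either remains non-positive or moves by more than $a$. By \eqref{eq:lidskii}, it follows that $a\,n_a(Y_k)\le a\,\nu(X_{k+1})+\norm{A_k+D_k}_*$. The last term has average at most $3\rho$. Therefore,
\begin{align}\label{eq:step1}
\Av\{W(Y_k)-W(Z_k)\}\le\frac\rho5+a\bar\nu .
\end{align}

\noindent\emph{Step 2: the gradient.} If \eqref{eq:profile} fails at iteration $k$, we use the bound $W(Y_k-A_k)-W(Y_k)\le\norm{A_k}_*$. As $A_k$ is independent of $Z_k$, Theorem \ref{theo:profile} shows that these iterations contribute at most $2\rho\cdot70\rho/q=\rho/10$ to the average.

Now condition on a value of $Z_k$ for which \eqref{eq:profile} holds. Then $\lambda_i(Z_k)\ge(i^2-9q^{4/3})/(27q)$ for every $i$. By \eqref{eq:conditions} and \eqref{eq:gamma},
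\begin{align*}
\lambda_i(Z_k)+a\ge\frac{i^2+\alpha^2}{27q}=\frac{80(i^2+\alpha^2)}p\ge4\gamma_i .
\end{align*}
The profile of $W_{p/2,a}$ is $2\gamma_i$, so $W_{p/2,a}(Z_k)=0$ by \eqref{eq:w}. Lemma \ref{lem:W}(I) then gives $\E[W_{p/2,a}(Y_k)\mid Z_k]\le p$. Let
\begin{align*}
\mathcal I\triangleq\{i:\lambda_i(Y_k)+2a<2\gamma_i\}.
\end{align*}
By \eqref{eq:w}, each $i\in\mathcal I$ contributes at least $a$ to $W_{p/2,a}(Y_k)$. Hence $\E[\,|\mathcal I|\mid Z_k]\le p/a$.

Put $d_i\triangleq|\lambda_i(Y_k-A_k)-\lambda_i(Y_k)|$. For $i\in\mathcal I$, subtracting $A_k$ increases the $i$-th term of $W$ by at most $d_i$. For $i\notin\mathcal I$, the $i$-th term of $W(Y_k-A_k)$ is at most $(d_i-a)_+\le d_i^2/(4a)$, again by \eqref{eq:w}. Using \eqref{eq:lidskii},
\begin{align*}
W(Y_k-A_k)-W(Y_k)\le|\mathcal I|^{1/2}\norm{A_k}_F+\frac{\norm{A_k}_F^2}{4a}.
\end{align*}
By the Cauchy--Schwarz inequality, the conditional expectation of the right-hand side is at most $2\sqrt{pb/a}+b/a\le\rho/20$. Adding the two cases,
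\begin{align}\label{eq:step2}
\Av\{W(Y_k-A_k)-W(Y_k)\}\le\frac{3\rho}{20}.
\end{align}

\noindent\emph{Step 3: the projection.} Lemma \ref{lem:W}(III) and the Lipschitz property of $W$ give
\begin{align*}
W(Z_k')-W(Y_k-A_k)\le\norm{D_k}_*-T_k+3a\,\nu(X_{k+1}).
\end{align*}
By Lemma \ref{lem:decomp}(III),
\begin{align}\label{eq:step3}
\Av\{W(Z_k')-W(Y_k-A_k)\}\le-\frac{9\rho}{10}+3a\bar\nu .
\end{align}

The first condition in \eqref{eq:conditions} implies $ap\ge80\alpha^2$, so $W(0)\le n^3$ by Lemma \ref{lem:W}(IV). By Lemma \ref{lem:telescope}, the left-hand sides of \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} add up to at least $-\Delta\ge-\rho/20$. Thus $-\rho/20\le-11\rho/20+4a\bar\nu$, that is,
\begin{align*}
\bar\nu\ge\frac\rho{8a}=\frac1{8C}\min\Big\{\rho^{2/3},\frac{\rho^2}b\Big\}=\frac1{8C}\min\{(br)^{1/3},r\}.
\end{align*}
This is the first inequality in \eqref{eq:main}.\qed

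\section{Proof of Theorem \ref{theo:walk}}\label{app:walk}
Put $u_k\triangleq\E\nu(X_k)$ and $t_k\triangleq\E\Tr X_k$, so that $t_{k+1}-t_k=\E\Tr\big((X_k+V_k)_-\big)$. By orthogonal invariance, the ordered spectrum $\Lambda_k$ of $X_k$ is a Markov chain. It can be realised by taking $\Lambda_{k+1}$ to be the spectrum of $(\diag\Lambda_k+V_k)_+$. This update preserves the coordinatewise order, and $\Lambda_0=0\le\Lambda_1$. Hence $\Lambda_k$ is stochastically non-decreasing in $k$, and $u_k$ is non-increasing.

We have $X_k\succeq0$ and $X_k\succeq V_0+\dots+V_{k-1}$, so $\Tr X_k$ is at least the trace of the positive part of this sum. We also have $\E\norm{X_{k+1}}_F^2\le\E\norm{X_k}_F^2+n^2$. With Lemma \ref{lem:moments}, these facts give
\begin{align}\label{eq:traces}
\tfrac14n^{3/2}\sqrt k\le t_k\le n^{3/2}\sqrt k .
\end{align}

Fix $1\le N\le n^3$. The argument for \eqref{eq:compress} and Jensen's inequality give $t_{k+1}-t_k\ge u_k^{3/2}/4$. Summing over $k<N$ yields $Nu_N^{3/2}/4\le n^{3/2}\sqrt N$, and so $u_N\le3nN^{-1/3}$.

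For the lower bound, redefine $\rho\triangleq n^{3/2}/\sqrt N\ge1$. By \eqref{eq:traces}, $t_{64N}-t_N\ge N\rho$. Take $p=160\rho$, $\alpha=\lceil\rho^{2/3}\rceil$ and $a=C\rho^{1/3}$, with an absolute constant $C$ so large that
\begin{align*}
40\alpha^2\le3ap,\qquad2\alpha\sqrt{p/a}\le\rho/252,\qquad2p/\alpha\le a .
\end{align*}
Let $W=W_{p,3a}$. Since $n_a(X_k+V_k)\le\nu(X_{k+1})$, parts (II) and (III) of Lemma \ref{lem:W} give
\begin{align*}
\E W(X_{k+1})-\E W(X_k)\le\frac\rho{252}+4a\,u_{k+1}-(t_{k+1}-t_k).
\end{align*}
By part (IV), $0\le W(X_k)\le40n^3/p=N\rho/4$. Summing over $N\le k<64N$ and using $u_{k+1}\le u_N$, we obtain
\begin{align*}
-\frac{N\rho}4\le\frac{N\rho}4+252\,Na\,u_N-N\rho .
\end{align*}
Therefore $u_N\ge\rho/(504a)=nN^{-1/3}/(504C)$.\qed

\end{document}
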